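# The Limits of Convexity in Anomaly Detection: A Sharp Threshold for SSLM with Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The small sphere and large margin (SSLM) model is nonconvex, yet Liu, Wang, Chu and Wu showed that with the hinge loss its global minimizers can be obtained by convex programming. We extend their theorem to arbitrary convex losses and determine where it stops being true. The answer depends on one number $\lambda$, computed from the hyperparameters, the class ratio and the slopes of the losses at zero. If $\lambda\ge0$, a single convex program is exact for every data set, and every local minimizer of the original model is global. If $\lambda<0$ and the margin weight lies below the ill-posedness threshold, both statements fail and training is NP-hard, for each fixed choice of losses and hyperparameters. In particular, SSLM with the squared hinge loss is NP-hard for every positive margin weight. We also give necessary and sufficient conditions, checkable before training, for uniqueness of the center on all data sets and, for the hinge loss, of the entire solution.

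**Keywords:** small sphere and large margin, support vector data description, hidden convexity, NP-hardness, uniqueness

## 1 Introduction and Background

Hypersphere methods for anomaly detection fit a ball to normal data in a feature space and flag points outside it. When labeled anomalies are available, they are pushed away from the center. This repulsion makes the training objective nonconvex, even if the loss is convex. We determine when the nonconvexity can be removed.

### 1.1 Related work

Let $u_1,\dots,u_\ell$ be feature vectors in a real Hilbert space $H\ne\{0\}$. The first $m\ge1$ are normal (positive), and the other $n=\ell-m\ge1$ are anomalous (negative). The SSLM of Wu and Ye (2009) is, after rescaling,

$$
\begin{array}{cl}
\underset{a,R,\rho,\ \xi\ge0}{\text{minimize}}&\nu R^2-\mu\rho^2+\frac1\ell\sum_{i\le m}\xi_i+\frac b\ell\sum_{i>m}\xi_i\\[2pt]
\text{subject to}&\|u_i-a\|^2\le R^2+\xi_i,\quad i\le m,\\
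&\|u_i-a\|^2\ge R^2+\rho^2-\xi_i,\quad i>m,
\end{array}\tag{1.1}
$$

where $\nu,b>0$ and $\mu\ge0$. The case $\mu=0$ is support vector data description (SVDD) with negative examples (Tax and Duin, 2004).

The closest work is Liu, Wang, Chu and Wu (2026). Their Theorem 2 shows that if $\nu+\mu<m/\ell$, the sign constraint on $r=R^2$ can be dropped, after which the substitution $s=\|a\|^2-r$ gives a convex quadratic program. Their Theorem 4 handles the remaining values with $\mu\le\min\{m,bn\}/\ell$ in three further cases. They also prove uniqueness of the center for $\mu<m/\ell$, and give sufficient conditions on a dual solution for uniqueness of the radius and margin. All of these results concern the hinge loss.

For one-class SVDD, convex formulations and uniqueness were studied by Wang, Chung and Wang (2011) and by Chang, Lee and Lin (2013), who also treat squared slacks. Burges and Crisp (1999) characterize uniqueness for support vector machines. Görnitz et al. (2013) give a convex model with general convex losses for unit-norm features; it has no sign constraint on the squared radius. Arashloo (2022) replaces $\xi_i$ by $\xi_i^p$ in SVDD with negative examples. Such penalties have since been combined with a margin on both sides of the sphere (Arashloo, 2024; Dastmalchi Saei and Arashloo, 2026), a variant we do not treat.

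### 1.2 Motivation

*Choice of loss.* The reformulation of Liu et al. uses the linearity of the hinge loss on $[0,\infty)$. It leaves open whether smoothing the loss preserves tractability.

*Local methods.* A correspondence between global minimizers does not say whether the original model has other local minimizers.

*Hyperparameter selection.* A uniqueness test involving dual variables can be applied only after training. A test on the hyperparameters alone allows ambiguous models to be avoided in advance.

### 1.3 Contribution

- *Convex reformulation.* For all convex losses with $\lambda\ge0$, one convex program is exact and all local minimizers are global. We also find the best convexity modulus of the objective as a function of the center (Theorem 4 and Lemma 5).
- *Sharpness.* Every fixed model with $\lambda<0$ and margin weight below the ill-posedness threshold is NP-hard to train (Theorem 2). When both classes use the same loss, the hinge is essentially the only loss that avoids this range (Corollary 9).
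- *Uniqueness.* We characterize the models whose center is unique for all data, and the hinge models whose entire solution is unique for all data (Theorems 10 and 12).

### 1.4 Outline

Section 2 presents the model and the threshold theorem. Section 3 applies it to existing methods, Section 4 treats uniqueness, and Section 5 concludes. The appendices prove well-posedness and hardness.

## 2 The Convex SSLM with General Losses

A *loss* is a convex nondecreasing function $\phi:\mathbb R\to[0,\infty)$ with $\phi(z)>\phi(0)$ for $z>0$. Let $\phi$ and $\psi$ be the losses of the positive and negative classes, and absorb the class weights by setting

$$A=\tfrac m\ell\,\phi,\qquad B=\tfrac{bn}\ell\,\psi .$$

For $d\in\mathbb R^\ell$ define the jointly convex function

$$G(d,r,t)=\nu r-\mu t+\frac1m\sum_{i\le m}A(d_i-r)+\frac1n\sum_{i>m}B(r+t-d_i).$$

With $d_i(a)=\|u_i-a\|^2$, the training problem is

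$$\inf_{a\in H,\ r\ge0,\ t\ge0}\ g(a,r,t):=G(d(a),r,t).\tag{$\mathcal F$}$$

For $\phi(z)=\psi(z)=z_+:=\max\{z,0\}$, this is (1.1) with $r=R^2$ and $t=\rho^2$. We call $r$ the radius and $t$ the margin.

Write $A'_\pm,B'_\pm$ for the one-sided derivatives and $A'(\infty),B'(\infty)\in(0,\infty]$ for the limiting slopes. Put $\mu_\infty=\min\{A'(\infty),B'(\infty)\}$. The following extension of Lemma 1 of Liu et al. is proved in Appendix A.

**Lemma 1.** *If $\mu>\mu_\infty$, then $(\mathcal F)$ is unbounded below. If*

$$\boxed{\mu<\mu_\infty,}\tag{2.1}$$

*then $(\mathcal F)$ has a solution. Moreover, there are then $\eta,C>0$, depending only on $A,B,\nu,\mu$, such that every feasible point satisfies*

$$g(a,r,t)\ge\tfrac\eta2(\|a\|^2+r+t)-C\big(1+\max_i\|u_i\|^2\big).$$

Our convex model replaces $\|a\|^2$ by a variable $\tau$:

$$
\begin{array}{cl}
\text{minimize}&h(a,\tau,r,t):=G\big(d(a)+(\tau-\|a\|^2)\mathbf 1,\ r,\ t\big)\\
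\text{subject to}&\|a\|^2\le\tau,\quad r\ge0,\quad t\ge0 .
\end{array}\tag{$\mathcal P$}
$$

The first argument of $G$ has entries $\|u_i\|^2-2\langle u_i,a\rangle+\tau$, which are affine. Hence $(\mathcal P)$ is a convex relaxation of $(\mathcal F)$. Projecting $a$ onto the span of the data preserves feasibility and the value of $h$. So $(\mathcal P)$ can be written in $\ell+3$ variables using only the kernel matrix.

Let $F(a)=\inf_{r,t\ge0}g(a,r,t)$, and define

$$\boxed{\lambda=A'_+(0)-\max\{\mu,\ B'_-(0)\},}\qquad\kappa=\min\{\nu,\lambda\}.$$

**Theorem 2.** *Fix the losses, the hyperparameters $\nu,\mu,b$ and the ratio $m/\ell$, and suppose (2.1) holds. The following are equivalent, where data sets range over all spaces $H$ and all sizes with that ratio.*

*(i) $\lambda\ge0$.*

*(ii) For every data set, $F$ is convex.*

*(iii) For every data set, $(\mathcal P)$ and $(\mathcal F)$ have the same optimal value.*

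*(iv) For every data set, each local minimizer of $(\mathcal F)$ is global.*

*If $\lambda<0$, it is NP-hard to find a feasible point of $(\mathcal F)$ whose value is within $1/\ell$ of the optimum. This holds for the linear kernel and rational data in a Euclidean ball of fixed radius, with the dimension part of the input.*

The positive statements rest on a way to remove a common excess $w\ge0$ from all squared distances. We take it first from the radius and then from the margin. For $r,t\ge0$ let

$$w_1=\min\{w,r\},\quad w_2=\min\{w-w_1,t\},\quad w_3=w-w_1-w_2,$$

and put $\Pi_w(r,t)=(r-w_1,t-w_2)$. This develops the exchange between radius and margin used by Liu et al. Define also

$$\Delta(w)=A(w)-A(0)-\max\{\mu w,\ B(0)-B(-w)\}.$$

By convexity, $\Delta(w)\ge\lambda w$ for $w\ge0$, and $\Delta(w)/w\to\lambda$ as $w\downarrow0$.

**Lemma 3.** *For $d\in[0,\infty)^\ell$ and $w,r,t\ge0$,*

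$$G(d+w\mathbf 1,r,t)-G(d,\Pi_w(r,t))\ \ge\ \nu w_1+\Delta(w_2)+\Delta(w_3)\ \ge\ \kappa w .$$

**Proof.** First lower all distances and the radius by $w_1$. No argument of a loss changes, so $G$ decreases by $\nu w_1$.

Next lower all distances and the margin by $w_2$. If $w_2>0$, the radius is already zero. The arguments of $B$ do not change, while those of $A$ fall by $w_2$ and remain nonnegative. Increments of a convex function are nondecreasing in the base point. Hence $G$ decreases by at least $A(w_2)-A(0)-\mu w_2\ge\Delta(w_2)$.

Finally lower all distances by $w_3$. If $w_3>0$, both the radius and the margin are zero, and

$$A(d_i+w_3)-A(d_i)\ge A(w_3)-A(0),\qquad B(-d_i)-B(-d_i-w_3)\le B(0)-B(-w_3).$$

So this step decreases $G$ by at least $\Delta(w_3)$. ∎

**Theorem 4.** *(i) Under (2.1), the function $F(a)-\kappa\|a\|^2$ is convex for every data set.*

*(ii) Suppose $\lambda\ge0$, with or without (2.1). Then every local minimizer of $(\mathcal F)$ is global, and $(\mathcal F)$ and $(\mathcal P)$ have the same infimum. If $(a,\tau,r,t)$ solves $(\mathcal P)$, then $(a,\Pi_{\tau-\|a\|^2}(r,t))$ solves $(\mathcal F)$. Conversely, if $(a,r,t)$ solves $(\mathcal F)$, then $(a,\|a\|^2,r,t)$ solves $(\mathcal P)$.*

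**Proof.** Take feasible points $(a_0,r_0,t_0)$ and $(a_1,r_1,t_1)$ with values $g_0$ and $g_1$. For $\theta\in[0,1]$, let $(a_\theta,r_\theta,t_\theta)$ be their convex combination, and put $w(\theta)=\theta(1-\theta)\|a_1-a_0\|^2$. Expanding the squares gives

$$(1-\theta)d(a_0)+\theta d(a_1)=d(a_\theta)+w(\theta)\mathbf 1 .$$

Since $G$ is convex,

$$G(d(a_\theta)+w(\theta)\mathbf 1,r_\theta,t_\theta)\le(1-\theta)g_0+\theta g_1.\tag{2.2}$$

Lemma 3 now yields

$$g\big(a_\theta,\Pi_{w(\theta)}(r_\theta,t_\theta)\big)\le(1-\theta)g_0+\theta g_1-\kappa\,\theta(1-\theta)\|a_1-a_0\|^2.\tag{2.3}$$

The left side is at least $F(a_\theta)$. Taking infima over $r_0,t_0,r_1,t_1$ proves (i).

Let $\lambda\ge0$. The points on the left of (2.3) form a continuous feasible path starting at $(a_0,r_0,t_0)$. If $g_1<g_0$, their values are below $g_0$ for all $\theta>0$. Thus a point that is not globally optimal is not locally optimal.

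Lemma 3 also gives $g(a,\Pi_{\tau-\|a\|^2}(r,t))\le h(a,\tau,r,t)$ at every feasible point of $(\mathcal P)$. Together with $h(a,\|a\|^2,r,t)=g(a,r,t)$, this proves the remaining claims. ∎

Excluding local minima by means of connecting arcs is a classical technique (Avriel and Zang, 1980).

To see that $\kappa$ cannot be improved, consider the *collapsed data set* $u_1=\dots=u_\ell=0$. There $F(a)=V(\|a\|^2)$, where

$$V(w)=\inf_{r,t\ge0}\{\nu r-\mu t+A(w-r)+B(r+t-w)\}.$$

**Lemma 5.** *Suppose (2.1) holds and $w\ge0$. Then $V(w)\le V(0)+\nu w$. If $\lambda\le\nu$, then also $V(w)\le V(0)+\Delta(w)$. Consequently, Theorem 4(i) fails with any $\kappa'>\kappa$ in place of $\kappa$.*

**Proof.** Increasing $r$ by $w$ proves the first bound.

Let $\lambda\le\nu$ and $S=\max\{\mu,B'_-(0)\}$. By (2.1) there is $t_0\ge0$ with $S\in\partial B(t_0)$, and we take $t_0=0$ if $S>\mu$. The supporting lines of $A$ at $0$ and of $B$ at $t_0$, with slopes $A'_+(0)$ and $S$, give

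$$\nu r-\mu t+A(-r)+B(r+t)\ge A(0)+B(t_0)-\mu t_0+(\nu-\lambda)r+(S-\mu)t .$$

So $V(0)$ is attained at $(0,t_0)$. Testing $(r,t)=(0,t_0+w)$ gives $V(w)-V(0)\le A(w)-A(0)-\mu w$. If $B(0)-B(-w)>\mu w$, then $S>\mu$ and $t_0=0$. In that case, testing $(0,0)$ gives $V(w)-V(0)\le A(w)-A(0)-B(0)+B(-w)$. This proves the second bound.

If the even function $F-\kappa'\|\cdot\|^2$ is convex, it is minimal at $0$. Then $V(w)\ge V(0)+\kappa'w$, and letting $w\downarrow0$ in the two bounds gives $\kappa'\le\kappa$. ∎

**Proof of Theorem 2.** By Theorem 4, (i) implies (ii)–(iv). By Lemma 5, (ii) implies (i). For $\lambda<0$, Appendix B constructs data sets in the plane that violate (iii) and (iv), and proves NP-hardness. ∎

When $\lambda\ge0$, the computational task in Theorem 2 is tractable. For data in a fixed ball, Lemma 1 confines the search to a fixed bounded set. On that set, $h$ has a Lipschitz constant independent of $\ell$ and of the dimension. The projected subgradient method therefore reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps.

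Hard instances must affinely span the feature space. The argument is familiar from quadratic optimization (Beck, 2007; Wang and Xia, 2016).

**Proposition 6.** *If the affine hull of the data is not $H$, in particular if $\dim H=\infty$, then for every $\lambda$ the problems $(\mathcal P)$ and $(\mathcal F)$ have the same infimum, and every local minimizer of $(\mathcal F)$ is global.*

**Proof.** Choose a unit vector $e$ such that $\langle u_i,e\rangle=c$ is independent of $i$. Given $a$ and $w\ge0$, move $a$ along $e$ until $(\langle a,e\rangle-c)^2$ has grown by $w$. This produces $a'$ with $d(a')=d(a)+w\mathbf 1$ and $\|a'-a\|\le\sqrt w$. So every feasible value of $h$ is a feasible value of $g$.

Applying this construction to (2.2) gives $g(a'_\theta,r_\theta,t_\theta)\le(1-\theta)g_0+\theta g_1$, with $a'_\theta\to a_0$ as $\theta\downarrow0$. Hence local minimizers are global. ∎

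## 3 Connection to SSLM and SVDD

The following table evaluates Theorem 2 for common choices of $\phi=\psi$.

| Loss | $\mu_\infty$ | $\lambda$ | NP-hard range within $\mu<\mu_\infty$ |
|---|---|---|---|
| $z_+$ | $\min\{m,bn\}/\ell$ | $\frac m\ell-\mu$ | none |
| $z_+^p,\ p>1$ | $\infty$ | $-\mu$ | $\mu>0$ |
| $\log(1+e^z)$ | $\min\{m,bn\}/\ell$ | $\frac m{2\ell}-\max\{\mu,\frac{bn}{2\ell}\}$ | $\mu>\frac m{2\ell}$ or $bn>m$ |
| $e^z$ | $\infty$ | $\frac m\ell-\max\{\mu,\frac{bn}\ell\}$ | $\mu>\frac m\ell$ or $bn>m$ |

For the hinge loss, Theorem 4(ii) covers all $\mu\le m/\ell$. Thus $(\mathcal P)$ replaces the four cases of Liu et al. We can also determine when their first reformulation is valid for a general loss.

**Corollary 7.** *Suppose (2.1) holds. Dropping the constraint $r\ge0$ preserves the optimal value of $(\mathcal F)$ for every data set if and only if $\nu\le\lambda$. If $\nu<\lambda$, it also preserves the solution set.*

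**Proof.** For $r<0$, Lemma 3 with $w=|r|$ and radius zero gives

$$g(a,r,t)=\nu r+G(d(a)+|r|\mathbf 1,0,t)\ge g(a,\Pi_{|r|}(0,t))+(\lambda-\nu)|r| .$$

This proves sufficiency and the last claim.

On the collapsed data set, $g(0,r-w,t)=g(a,r,t)-\nu w$ when $w=\|a\|^2$. If the optimal value is preserved, then $V(w)\ge\min V+\nu w$ for all $w\ge0$. The minimum must then be attained at $w=0$, and Lemma 5 excludes $\lambda<\nu$. ∎

For the hinge loss, $\nu<\lambda$ is precisely the hypothesis $\nu+\mu<m/\ell$ of Theorem 2 of Liu et al.

**Corollary 8.** *If $\mu\le m/\ell$, every local minimizer of the original SSLM (1.1) is global.*

**Proof.** At a local minimizer, each slack takes its least feasible value. Every feasible point of $(\mathcal F)$ near $(a,R^2,\rho^2)$ therefore comes from a nearby feasible point of (1.1) with the same value. So $(a,R^2,\rho^2)$ is a local minimizer of $(\mathcal F)$, and Theorem 4(ii) applies. ∎

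In particular, the suboptimal points returned by a local solver in Section 5.1 of Liu et al. cannot be local minimizers. The starting points reported there have $R=0$ or $\rho=0$, where all first derivatives with respect to that variable vanish.

**Corollary 9.** *Let $\phi=\psi$. Then $\lambda\ge0$ for all $b>0$ and all $\mu\in[0,\mu_\infty)$ if and only if $\phi(z)=\phi(0)+cz_+$ for some $c>0$.*

**Proof.** Sufficiency is immediate. For necessity, letting $b\to\infty$ forces $\phi'_-(0)=0$. Taking $bn\ge m$ and letting $\mu\uparrow\mu_\infty=A'(\infty)$ forces $\phi'_+(0)=\phi'(\infty)$. ∎

## 4 Uniqueness of Optimal Solutions

Throughout this section we assume (2.1), so solutions exist.

### 4.1 Uniqueness of the optimal sphere center

**Theorem 10.** *The optimal center $a_*$ is unique for every data set if and only if $\Delta(w)>0$ for all $w>0$. If $\lambda>0$, every feasible point satisfies*

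$$\kappa\|a-a_*\|^2\le g(a,r,t)-\min g .$$

**Proof.** Suppose $\Delta>0$ on $(0,\infty)$ and two solutions have different centers. In (2.2) with $\theta=1/2$ we have $w(\theta)>0$. The first bound of Lemma 3 then gives a strictly better feasible point, a contradiction.

Conversely, let $\Delta(w)\le0$ for some $w>0$. Then $\lambda\le0$, and Lemma 5 gives $V(w)\le V(0)$. So the collapsed data set has an optimal center $a\ne0$, and $-a$ is optimal too.

For the last claim, apply (2.3) from a solution to $(a,r,t)$. Bound the left side below by $\min g$, divide by $\theta$ and let $\theta\downarrow0$. ∎

The criterion includes SVDD with negative examples and loss $z_+^p$, $p>1$. There $\lambda=0$, but $\Delta(w)=\frac m\ell w^p>0$.

### 4.2 Uniqueness of the optimal radius and margin

Fix an optimal center $a_*$, and put $d_i=d_i(a_*)$ and $q=r+t$. The optimal pairs $(r,q)$ minimize $P(r)+Q(q)$ over $0\le r\le q$, where

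$$P(r)=(\nu+\mu)r+\frac1\ell\sum_{i\le m}\phi(d_i-r),\qquad Q(q)=-\mu q+\frac b\ell\sum_{i>m}\psi(q-d_i).$$

**Proposition 11.** *If $\phi$ has no affine piece of positive slope, then $a_*$ determines the optimal radius. If $\psi$ has none either and $\mu>0$, it also determines the optimal margin.*

**Proof.** Along the segment between two optimal pairs, every convex summand is affine. If the radii are $r<r'$, each term $\phi(d_i-\cdot)$ is therefore constant on $[r,r']$. Then $P(r)<P(r')$, and replacing $r'$ by $r$ improves an optimal pair, a contradiction. Likewise, $q<q'$ would give $Q(q')<Q(q)$, and replacing $q$ by $q'$ would improve an optimal pair. ∎

For the hinge loss, the answer is arithmetic.

**Theorem 12.** *Let $\phi(z)=\psi(z)=z_+$, and fix $m$ and $n$. Problem $(\mathcal F)$ has exactly one solution for every data set if and only if none of the following holds:*

*(a) $\ell\mu=bn'$ for an integer $0\le n'<n$;*

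*(b) $\ell(\nu+\mu)=m'$ for an integer $1\le m'\le m$;*

*(c) $\ell\nu=m'-bn'$ and $bn'>\ell\mu$ for integers $2\le m'\le m$ and $1\le n'\le n$.*

**Proof.** Here $\lambda>0$, so the center is unique. Suppose the optimal pairs $(r,q)$ contain a nontrivial segment.

If the segment is not on the diagonal, then $r<q$ on a subsegment. There $r$ minimizes $P$ on $[0,\infty)$ and $q$ minimizes $Q$ on $\mathbb R$. So $Q$ or $P$ is constant on an interval. Their slopes have the forms $-\mu+bn'/\ell$ and $\nu+\mu-m'/\ell$, which gives (a) or (b).

If the segment is on the diagonal, choose a point of it with $r>0$ and $r\ne d_i$ for all $i$. Let $I$ index the $m'$ positive examples outside the sphere, and $J$ the $n'$ negative examples inside it. The function $g$ is differentiable at this point, and optimality in $r$, $t$ and $a$ gives

$$\ell\nu=m'-bn',\qquad bn'\ge\ell\mu,\qquad\sum_{i\in I}(u_i-a_*)=b\sum_{i\in J}(u_i-a_*).$$

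If $bn'=\ell\mu$, then (a) holds. Otherwise $m',n'\ge1$. If $m'=1$, then $bn'<1$, so the left side of the last equation has norm greater than $\sqrt r$ and the right side has norm less than $\sqrt r$. Hence $m'\ge2$ and (c) holds.

Conversely, each case admits a data set with a segment of solutions. The lower bounds below follow from $z_+\ge\theta z$ for $\theta\in[0,1]$.

(a) Put all positives and $n'$ negatives at $0$, and the other negatives at a unit vector. Then

$$g\ge\nu r-\mu t+\mu(\|a\|^2-r)+\mu(r+t-\|a\|^2)\ge0 .$$

Equality holds at $(0,0,t)$ for all $t\in[0,1]$.

(b) We may assume $\mu>0$, since otherwise (a) holds. On the real line, put $m'$ positives at $1$, the other positives at $0$, and all negatives at $c=m'/(\ell\mu)>1$. Then

$$g\ge\nu r-\mu t+\tfrac{m'}\ell\big((1-a)^2-r\big)+\mu\big(r+t-(c-a)^2\big)=\nu a^2+\tfrac{m'}\ell-\mu c^2 .$$

The least value of this bound is attained by $g$ at $(0,r,c^2-r)$ for all $r\in[0,1]$.

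(c) Space $m'$ positives equally on the unit circle, put $n-n'$ negatives anywhere on that circle, and put all other points at $0$. Then

$$g\ge\nu r-\mu t+\tfrac{m'}\ell(1+\|a\|^2-r)+\tfrac{bn'}\ell(r+t-\|a\|^2)=\tfrac{m'}\ell+\nu\|a\|^2+\big(\tfrac{bn'}\ell-\mu\big)t .$$

The value $m'/\ell$ is attained at $(0,r,0)$ for all $r\in[0,1]$. ∎

Thus, for given $m,n,b$, nonuniqueness can occur only on finitely many lines in the $(\nu,\mu)$-plane.

## 5 Conclusion

For $\mu<\mu_\infty$, the sign of $\lambda$ separates the SSLM models that reduce to a convex program from those that are NP-hard to train. For $\mu>\mu_\infty$, the problem is unbounded. The hinge loss always lies on the convex side, while squared, logistic and exponential losses can cross the threshold.

Two questions remain. We have not classified the boundary value $\mu=\mu_\infty$ when $\lambda<0$. Also, our reduction concerns inverse-polynomial accuracy and does not address approximation within a fixed additive error.

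## Appendix A. Proof of Lemma 1

If $\mu>B'(\infty)$, then $g(0,0,t)\to-\infty$ as $t\to\infty$. If $\mu>A'(\infty)$, take $r=0$ and $t=\min_{i>m}d_i(a)$. Since $A(z)\le A(0)+A'(\infty)z$ for $z\ge0$,

$$g(a,0,t)\le(A'(\infty)-\mu)\|a\|^2+O(1+\|a\|),$$

which tends to $-\infty$ as $\|a\|\to\infty$.

Now assume (2.1). Choose $\eta\in(0,\nu/2]$ with $\mu+2\eta<\mu_\infty$. The losses are nonnegative and their limiting slopes exceed $\mu+2\eta$. So there is $C_0$ such that

$$A(z)\ge(\mu+2\eta)z-C_0,\qquad B(z)\ge(\mu+\eta)z-C_0\qquad(z\in\mathbb R).\tag{A.1}$$

With $D=\max_i\|u_i\|$, it follows that

$$g\ge(\nu-\eta)r+\eta t+\eta\|a\|^2-2(2\mu+3\eta)D\|a\|-(\mu+\eta)D^2-2C_0 .$$

Completing the square gives the stated bound.

Finally, $g$ depends on $a$ only through $\|a\|$ and the projection of $a$ onto the span of the data. We may therefore restrict $a$ to that span plus at most one orthogonal direction. Continuity and coercivity then give a minimizer. ∎

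## Appendix B. Proof of Theorem 2 for $\lambda<0$

Assume $\lambda<0$ and (2.1). We first build a distribution of negative examples whose optimal centers lie on spheres about the origin, and which smooths the loss $B$. We then perturb it so that, on each such sphere, the leading nonconstant term of the objective is a prescribed cubic form.

All constants, including those in $O(\cdot)$, depend only on the fixed model and not on the dimension.

### B.1 Smoothing the loss

There are $w_*>0$, $t_*\ge0$ and $S>0$ such that, with $y_*=t_*-w_*$,

$$S\in\partial A(w_*),\qquad S\ge\mu,\qquad(S-\mu)t_*=0,\qquad S<B'_-(y_*).\tag{B.1}$$

Indeed, $\lambda<0$ leaves two cases.

*Case 1: $A'_+(0)<\mu$.* Take $S=\mu$. By (2.1), $S\in\partial A(w_*)$ for some $w_*>0$, and every sufficiently large $t_*$ works.

*Case 2: $\mu\le A'_+(0)<B'_-(0)$.* Take $t_*=0$ and $S=A'_+(w_*)$. By one-sided continuity of the derivatives, $S<B'_-(-w_*)$ for small $w_*>0$. Also $S>0$, because $A(w_*)>A(0)$.

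A *bump* is a probability density proportional to $(\sigma-\sigma_0)_+^5(\sigma_1-\sigma)_+^5$, with rational $0<\sigma_0<\sigma_1$. A *mixture* is a finite convex combination of bumps. For a mixture $\chi$, the function

$$f_\chi(y)=\int B(y-\sigma)\chi(\sigma)\,d\sigma$$

is convex and $C^4$, and $f_\chi'(y)=\int B'_-(y-\sigma)\chi(\sigma)\,d\sigma$.

**Lemma 13.** *Some mixture satisfies $f_\chi'(y_*)=S$, $f_\chi''(y_*)>0$ and $f_\chi'''(y_*)\ne0$.*

**Proof.** The pairs $(f'_\chi(y_*)-S,\ f'''_\chi(y_*))$ form a convex set $\mathcal K\subset\mathbb R^2$. By (B.1), a bump $\chi_0$ supported close to $0$ gives a positive first coordinate. Since $B$ is bounded below, $B'_-(z)\to0$ as $z\to-\infty$. So distant translates of $\chi_0$ give a negative first coordinate.

Suppose $\mathcal K$ meets the vertical axis only at the origin. Then every segment joining points of $\mathcal K$ on opposite sides of that axis passes through the origin. Hence $\mathcal K$ lies on a line through the origin with some finite slope $\gamma$.

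Put $\zeta=f'_{\chi_0}-S$. Considering rational translates of $\chi_0$ and using continuity, we get $\zeta''=\gamma\zeta$ on $(-\infty,y_*]$. On this half-line $\zeta$ is bounded, and it tends to $-S<0$ at $-\infty$. If $\gamma\ne0$, then $\zeta''$ has a nonzero limit at $-\infty$, which contradicts boundedness. If $\gamma=0$, then $\zeta$ is affine and bounded, hence constant, which contradicts $\zeta(y_*)>0$.

So some mixture has $f'_\chi(y_*)=S$ and $f'''_\chi(y_*)\ne0$. The function $f''_\chi$ is nonnegative and has nonzero derivative at $y_*$, so it is positive there. ∎

### B.2 The unperturbed problem

Given a mixture $\chi$, let $s$ be a random variable with density $\pi(s)=|s|\chi(s^2)$. It is symmetric, $s^2$ has density $\chi$, and $s_0\le|s|\le s_1$ for some constants $s_0,s_1>0$. Define

$$f(\alpha,y)=\mathbb E\,B(y+2\alpha s-s^2),$$

so that $f(0,\cdot)=f_\chi$.

The function $f$ is $C^4$ on the strip $|\alpha|<s_0$. To see this, note that $(s-\alpha)^2$ has density

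$$\chi_\alpha(\sigma)=\frac{\pi(\alpha+\sqrt\sigma)+\pi(\alpha-\sqrt\sigma)}{2\sqrt\sigma}\qquad(\sigma>0).$$

It vanishes outside $[(s_0-|\alpha|)^2,4s_1^2]$, so its extension by zero is jointly $C^4$. The claim follows from $f(\alpha,y)=\int B(z)\chi_\alpha(y+\alpha^2-z)\,dz$.

On $\Omega=\{(\alpha,w,r,t):\alpha^2\le w,\ r\ge0,\ t\ge0\}$, write $y=r+t-w$ and

$$W=\nu r-\mu t+A(w-r)+f(\alpha,y).$$

By (A.1) and $\mathbb Es=0$,

$$W\ge\eta(w+r+t)-(\mu+\eta)s_1^2-2C_0.\tag{B.2}$$

So $W$ has compact sublevel sets and a minimum $W_*\le A(0)+B(0)$.

**Lemma 14.** *There are a mixture with rational weights and $c_0\in(0,1)$ such that every point of $\Omega$ with $W\le W_*+c_0$ satisfies*

$$|\alpha|\le s_0/2,\qquad w-\alpha^2\ge c_0,\qquad\min\{f_y,\ f_{yy},\ |f_{yyy}|\}\ge c_0,\tag{B.3}$$

*where the derivatives are evaluated at $(\alpha,y)$.*

**Proof.** Start with the mixture of Lemma 13. By convexity and the symmetry of $s$,

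$$A(w-r)\ge A(w_*)+S(w-r-w_*),\qquad f(\alpha,y)\ge f_\chi(y)\ge f_\chi(y_*)+S(y-y_*).$$

Adding these and using $(S-\mu)t_*=0$ gives

$$W\ge W(0,w_*,0,t_*)+\nu r+(S-\mu)t .$$

At any minimizer, therefore, $r=0$ and all these inequalities are equalities. We draw three consequences.

First, $y=y_*$, because $f''_\chi(y_*)>0$.

Second, $w>0$. In Case 1 this follows from $S\in\partial A(w)$ and $S>A'_+(0)$. In Case 2, $w=t-y_*\ge w_*$.

Third, $\alpha=0$. The equality $f(\alpha,y_*)=f_\chi(y_*)$ says that the nonnegative random variable

$$B(y_*-s^2+2\alpha s)+B(y_*-s^2-2\alpha s)-2B(y_*-s^2)$$

has mean zero. So, almost surely, $B$ is affine within distance $2|\alpha|s_0$ of $y_*-s^2$. If $\alpha\ne0$, then $f_\chi$ is affine near $y_*$, contradicting Lemma 13.

Thus at every minimizer we have $\alpha=0$, while $w$, $f_y$, $f_{yy}$ and $|f_{yyy}|$ are positive. Continuity and compactness of the sublevel sets give (B.3) for some $c_0$.

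Now keep the bumps fixed and vary their weights. By (B.2), all the sets $\{W\le W_*+1\}$ lie in one compact set. Since $f$ is linear in the weights, a small change of weights changes $W$ uniformly little on this set. The same holds for the derivatives of $f$ where $|\alpha|\le s_0/2$. Sufficiently close rational weights therefore satisfy the conclusion with $c_0/2$. ∎

Fix this mixture. It is described by finitely many rational numbers depending only on the model, so the reduction below never evaluates a loss.

### B.3 The data sets

Let $\delta>0$ be the reciprocal of an integer, and put $M=\delta^{-4}$. For $j=1,\dots,M$, let $\hat s_j$ be the least multiple of $1/M$ at which the distribution function of $s$ is at least $j/M$. The distribution function of $s^2$ is piecewise polynomial with rational coefficients and breakpoints. Hence the $\hat s_j$ can be computed in time polynomial in $M$.

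The quantile function of $s$ has total variation at most $2s_1$. So for every $L$-Lipschitz function $\varphi$ on $[-s_1-1,s_1+1]$,

$$\Big|\frac1M\sum_j\varphi(\hat s_j)-\mathbb E\varphi(s)\Big|\le(2s_1+1)L\delta^4 .$$

Let $\mathcal V$ be a finite list of vectors in $\mathbb Z^N$ with $\|v\|^2\le3$. In $H=\mathbb R\times\mathbb R^N$, place all positive examples at the origin and the negative examples at

$$(\hat s_j,\delta v),\qquad1\le j\le M,\quad v\in\mathcal V .$$

To obtain the prescribed ratio $m:n=m_0:n_0$, repeat each negative example $n_0$ times and take $m=m_0M|\mathcal V|$. The data are rational and lie in a ball of fixed radius, and $1/\ell\le\delta^4$.

For $a=(\alpha,x)$, put $w=\|a\|^2$, $y=r+t-w$ and

$$z_v=2\delta\langle x,v\rangle-\delta^2\|v\|^2 .$$

The argument of $B$ at $(\hat s_j,\delta v)$ is $y+z_v+2\alpha\hat s_j-\hat s_j^2$. Let $\mathbb E_v$ denote the average over $\mathcal V$. Whenever $\|a\|,r,t$ are bounded by a constant,

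$$g(a,r,t)=W+\mathbb E_v\big[f(\alpha,y+z_v)-f(\alpha,y)\big]+O(\delta^4)=W+O(\delta).\tag{B.4}$$

Let $Z$ be the set of feasible points with $g\le W_*+c_0/2$. By Lemma 1, it is compact and bounded independently of $N$ and $\delta$. Every point of $\Omega$ arises from some $(a,r,t)$, so $\min g\le W_*+O(\delta)$.

Take $\delta$ below a suitable constant. Then $Z$ contains all feasible points with $g\le\min g+\delta^4$, and by (B.4) every point of $Z$ satisfies (B.3). Taylor's theorem gives

$$g=W+f_y\,\mathbb E_vz_v+\tfrac12f_{yy}\,\mathbb E_vz_v^2+\tfrac16f_{yyy}\,\mathbb E_vz_v^3+O(\delta^4).\tag{B.5}$$

This holds on $Z$, and also after replacing $x$ by any vector of the same length. Such a replacement changes neither $W$ nor the derivatives of $f$.

### B.4 Failure of (iii) and (iv)

Let $N=1$ and $\mathcal V=\{1,-1\}$, and let $((\alpha,x),r,t)$ solve $(\mathcal F)$. By (B.5), its value is

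$$W-\delta^2f_y+2\delta^2f_{yy}x^2+O(\delta^3).$$

The point $((\alpha,0),w,r,t)$ is feasible for $(\mathcal P)$. Its value is given by (B.4) with $z_v=-\delta^2$, and so equals $W-\delta^2f_y+O(\delta^4)$. Since $f_{yy}x^2\ge c_0^2$, this is strictly smaller for small $\delta$. Thus (iii) fails.

Next let $N=1$ and $\mathcal V=\{1\}$. By (B.3), $Z$ is the union of two compact sets $Z_\pm$ on which $\pm x\ge\sqrt{c_0}$. Both are nonempty, because a minimizer of $W$ can be realized with either sign of $x$.

A minimizer of $g$ over $Z_+$ is a local minimizer of $(\mathcal F)$, since nearby feasible points lie in $Z_+$ or outside $Z$. By (B.5), reversing the sign of its $x$ lowers $g$ by $4\delta f_yx+O(\delta^2)$, which is positive for small $\delta$. Thus (iv) fails.

### B.5 NP-hardness

We reduce from computing the clique number $\omega$ of a graph with nonempty edge set $E$, using the cubic form of Nesterov (2003). Let $N$ be the number of vertices plus the number of edges. Adding isolated vertices, we may assume that $N$ exceeds any given constant. Index the coordinates of $\mathbb R^N$ by vertices and edges, and put

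$$T(x)=\sum_{\{i,j\}\in E}x_ix_jx_{ij},\qquad T_*=\max_{\|x\|=1}T(x).$$

The theorem of Motzkin and Straus (1965) states that the maximum of $\sum_{\{i,j\}\in E}\beta_i\beta_j$ over the probability simplex is $\frac12(1-1/\omega)$. Suppose the vertex coordinates of a unit vector have squared norm $\theta$. Maximizing $T$ over the edge coordinates by Cauchy–Schwarz, and then over the vertex coordinates, gives $\theta\sqrt{1-\theta}\sqrt{(1-1/\omega)/2}$. This is largest at $\theta=2/3$, so

$$\tfrac{27}2T_*^2=1-1/\omega.\tag{B.6}$$

For each of the $\binom N3$ coordinate triples, put into $\mathcal V$ eight vectors with entries $\pm1$ on that triple and zero elsewhere:

- If the triple is a monomial of $T$, use each of the four sign patterns with product $+1$ twice.
- Otherwise, use all eight sign patterns.

In both cases the signs have mean zero and are pairwise uncorrelated. Their product has mean $1$ in the first case and $0$ in the second. Hence $\|v\|^2=3$ and

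$$\mathbb E_v\langle x,v\rangle=0,\qquad\mathbb E_v\langle x,v\rangle^2=\frac{3\|x\|^2}N,\qquad\mathbb E_v\langle x,v\rangle^3=\frac{6T(x)}{\binom N3}.$$

So $\mathbb E_vz_v$ and $\mathbb E_vz_v^2$ depend on $x$ only through $\|x\|$, while

$$\mathbb E_vz_v^3=48\delta^3\,T(x)\Big/\binom N3+O(\delta^4).$$

Take $\delta=N^{-6}$. The data set is then constructed in time polynomial in $N$.

Let $((\alpha,x),r,t)$ be a rational feasible point with value at most $\min g+1/\ell$. It lies in $Z$. Since $T$ is odd, there is $x'$ with $\|x'\|=\|x\|$ and $f_{yyy}T(x')=-|f_{yyy}|\,T_*\|x\|^3$. Replacing $x$ by $x'$ lowers $g$ by at most $1/\ell\le\delta^4$. By (B.5),

$$8\delta^3\binom N3^{-1}|f_{yyy}|\,\big(T_*\|x\|^3-|T(x)|\big)\le O(\delta^4).$$

By (B.3), $|f_{yyy}|\ge c_0$ and $\|x\|^2\ge c_0$. Therefore

$$0\le T_*-\frac{|T(x)|}{\|x\|^3}\le O(N^3\delta)=O(N^{-3}).$$

By (B.6), the rational number $27\,T(x)^2/(2\|x\|^6)$ is within $O(N^{-3})$ of $1-1/\omega$. The numbers $1-1/j$, $1\le j\le N$, are at least $N^{-2}$ apart. For large $N$, choosing the nearest of them therefore recovers $\omega$. A polynomial-time training algorithm with accuracy $1/\ell$ would thus compute the clique number in polynomial time. ∎
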